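# A Short Proof of the Sign-Error Bound for Privacy-Preserving Inverse Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise added for privacy can reverse the sign of an estimated treatment effect. The main theorem of Lee, Gresele, Park and Muandet bounds the probability of this event for inverse probability weighting (IPW), using log-normal moments and Hoeffding's inequality. We give a proof that needs neither. The theorem exactly as printed holds because a bounded sum of real exponentials is constant. For trimmed estimators, where the question is not degenerate, one expectation and one derivative give the bound with the same constants, and also a sharper one. In that setting the statement needs three clarifications, and we show by example that it is false without any one of them.

## 1 INTRODUCTION

Observational studies draw on personal records, so their conclusions often have to be released with noise. Consider a hospital that finds a drug beneficial and publishes a differentially private estimate of the benefit. It needs to know how likely the published number is to suggest harm instead.

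Lee et al. [1] study this question for an IPW estimator that is perturbed twice, first in the propensity score model and then in the output. Their main result, Theorem 5, bounds the probability that the sign is wrong after both stages. This paper simplifies its proof.

**Related Work.** The estimator and the bound are due to [1], as is the step of treating the output noise with the Gaussian distribution function, which we keep. Later private estimators use subsampling and aggregation [2, 3], or sequential composition and propensity score blocking [4]. We know of no later proof of the bound, so we compare with the original.

Our tools are classical. The expectation step is the reverse Markov inequality [5, Lemma B.1]. The inequality $1-u\le e^{-2u^2}$ is an endpoint case of Pinsker's inequality for Bernoulli laws, which also underlies Hoeffding's work [6]. We prove both where they are used.

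**Contributions.** We prove the printed theorem with no added hypothesis (Theorem 3(i)). The proof shows that its boundedness assumption forces the untrimmed estimator to be constant. The substantive case is therefore the trimmed estimator, which [1, Appendix B] introduces to secure boundedness. For that estimator the literal statement is false (Proposition 4). We prove its corrected form, with unchanged constants, for every integrable estimator that is bounded above (Theorem 3(ii)). No lemma of [1] is used.

Section 2 recalls the estimators and the statement, Section 3 gives the proof, and Section 4 explains why the clarifications are needed. The proof does not depend on Section 4 or on the appendices.

## 2 BACKGROUND

We keep the notation of [1], with the two abbreviations $u$ and $A$ added in Table 1.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $\tau$, $\hat\tau$ | Average treatment effect (ATE) and its non-private estimate |
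| $\hat\tau_n$ | Estimate after the propensity score is perturbed |
| $\hat\tau_n^\epsilon$ | Estimate after the output is also perturbed |
| $g$ | Bias $\mathbb E[\hat\tau_n]-\hat\tau$ |
| $\eta$ | Positive constant bounding $\hat\tau_n$ |
| $u$ | $(\hat\tau+g)/\eta$ |
| $A$ | The event $\{\hat\tau_n\le0\}$ |

### 2.1 Private IPW Estimators

The data are triples $(\mathbf x_i,t_i,y_i)$ of covariates in the unit ball of $\mathbb R^d$, binary treatments and real outcomes. They are split into sets $\mathcal D_m$ and $\mathcal D_n$ of sizes $m$ and $n$. Logistic regression of treatment on covariates in $\mathcal D_m$, with penalty $\lambda\|\mathbf w\|_2^2/2$, gives a vector $\hat{\mathbf w}$. Put $s_i=2t_i-1$ and, summing over $\mathcal D_n$,

$$F(\mathbf v)=\frac1n\sum_{i=1}^n s_iy_i\Big\{1+\exp\big(-s_i(\hat{\mathbf w}+\mathbf v)^\top\mathbf x_i\big)\Big\}. \tag{1}$$

The expression in braces is the inverse probability weight of unit $i$. The three estimates are

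$$\hat\tau=F(\mathbf 0),\qquad \hat\tau_n=F(\mathbf z),\qquad \hat\tau_n^\epsilon=\hat\tau_n+e,$$

where $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ and $e\sim\mathcal N(0,\sigma_n^2)$ are independent. We call this $\hat\tau_n$ *untrimmed*. The *trimmed* version caps each weight at $1/\xi$, for a fixed $\xi\in(0,1)$.

For privacy parameters $(\epsilon,\delta)$, let $\kappa=\epsilon^{-1}\sqrt{2\log(1.25/\delta)}$. The calibration in [1] is $\sigma=2\kappa/(m\lambda)$ and, for weights at most $1/\xi$ and $|y_i|\le C_y$, $\sigma_n=2\kappa C_y/(n\xi)$. Section 3 uses only that both scales are positive.

### 2.2 The Sign-Error Bound

With $\Phi$ the standard normal distribution function, define

$$B(x)=\frac12\exp\left(-\frac{2(\hat\tau+g)^2}{\eta^2}\right)\left[1+\operatorname{erf}\left(\frac{|x|}{\sigma_n\sqrt2}\right)\right]=e^{-2u^2}\,\Phi\!\left(\frac{|x|}{\sigma_n}\right).$$

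Theorem 5 of [1] states that if $\hat\tau>0$, $\operatorname{sign}(\hat\tau)=\operatorname{sign}(\tau)$ and $|\hat\tau_n|\le\eta$, then

$$\mathbb P(\hat\tau_n^\epsilon\le0,\ \hat\tau_n\le0\mid\hat\tau>0)\le B(\hat\tau_n). \tag{2}$$

As in the computation of $g$ in [1], the data and the split are fixed, and probabilities refer to the noise. The condition $\hat\tau>0$ is then a sure event, and we drop it from the notation. The assumption on $\operatorname{sign}(\tau)$ serves only to identify a non-positive estimate as an error. Appendix A gives the closed form of $g$ in the untrimmed case.

## 3 PROOF OF THE SIGN-ERROR BOUND

We take the two perturbations in order.

### 3.1 Noise in the Propensity Score

**The untrimmed estimator.** Here boundedness alone determines $\hat\tau_n$.

**Lemma 1.** *If the untrimmed estimator satisfies $|\hat\tau_n|\le\eta$ almost surely, then $\hat\tau_n=\hat\tau$.*

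*Proof.* Since $F$ is continuous and $\mathbf z$ has positive density, $|F|\le\eta$ everywhere. Fix $\mathbf v$ and collect equal exponents in (1) to write $F(\theta\mathbf v)=\sum_r c_re^{r\theta}$ for $\theta\in\mathbb R$. This is a finite sum over distinct real $r$, with every $c_r\ne0$.

If some $r$ is nonzero, choose one of largest modulus and let $r\theta\to+\infty$. Then $e^{-r\theta}F(\theta\mathbf v)\to c_r\neq0$, which contradicts boundedness. Hence $F(\mathbf v)=F(\mathbf 0)$. ∎

**General estimators.** The next result covers trimming. It uses no formula for $\hat\tau_n$.

**Theorem 2.** *Let $\hat\tau_n$ be any integrable random variable with mean $\hat\tau+g\ge0$ and with $\hat\tau_n\le\eta$ almost surely. Then*

$$\mathbb P(A)\le1-u\le e^{-2u^2}.$$

*Proof.* Taking expectations in $\hat\tau_n\le\eta\,\mathbf 1_{A^c}$ gives $u\le1-\mathbb P(A)$. The function $(1-u)e^{2u^2}$ equals $1$ at $u=0$ and has derivative $-(1-2u)^2e^{2u^2}\le0$, so it is at most $1$ for $u\ge0$. ∎

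The bound $1-u$ is attained by a variable with values in $\{0,\eta\}$. It tends to zero as the mean approaches $\eta$, whereas $e^{-2u^2}$ never falls below $e^{-2}$.

### 3.2 Noise in the Output

Adding the second perturbation gives the main theorem.

**Theorem 3.**

*(i) For the untrimmed estimator, if $\hat\tau>0$ and $|\hat\tau_n|\le\eta$ almost surely, then (2) holds as printed.*

*(ii) Let $\hat\tau_n$ be as in Theorem 2 and independent of $e$. On $A$ we have*

$$\mathbb P(A)\,\mathbb P(\hat\tau_n^\epsilon\le0\mid\hat\tau_n)\le B(\hat\tau_n). \tag{3}$$

*If $\mathbb P(A)=0$, the left side of (2) is zero. Otherwise*

$$\mathbb P(\hat\tau_n^\epsilon\le0,\ \hat\tau_n\le0)\le\mathbb E[B(\hat\tau_n)\mid A]. \tag{4}$$

*Both bounds remain true with $1-u$ in place of the factor $e^{-2u^2}$ in $B$.*

*Proof.* (i) By Lemma 1, $\hat\tau_n=\hat\tau>0$, so the left side of (2) is zero.

(ii) On $A$, independence gives $\mathbb P(\hat\tau_n+e\le0\mid\hat\tau_n)=\Phi(|\hat\tau_n|/\sigma_n)$. Multiply this by either bound of Theorem 2 to get (3), and average over $A$ to get (4). ∎

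The left side of (3) is the product evaluated in [1, Appendix E], and (4) is its consequence for the joint probability. Since $B$ increases with $|x|$, the right side of (4) is at most $B(b)$ whenever $|\hat\tau_n|\le b$ on $A$. Under the hypothesis $|\hat\tau_n|\le\eta$ one may take $b=\eta$.

**Comparison with the original proof.** The argument in [1] computes log-normal moments, applies Hoeffding's inequality, and then conditions on $\hat\tau_n$. Hoeffding's inequality in turn rests on Markov's inequality, an estimate of a moment generating function, and an optimisation. Theorem 2 needs only the first of these three steps, applied to the estimator itself, and a one-line derivative.

The shorter route also justifies the constant. Hoeffding's inequality [6] states that

$$\mathbb P(X\le\mathbb EX-t)\le e^{-2t^2/L^2}$$

for $t\ge0$ and $X$ in an interval of length $L$. The hypothesis $|\hat\tau_n|\le\eta$ gives $L=2\eta$, and hence only $e^{-u^2/2}$. To get $e^{-2u^2}$ this way, $\eta$ must bound the length of the range. That is true of the choice $\eta=2C_y/\xi$ in [1, Appendix B], but it is not the stated hypothesis. Theorem 2 covers both meanings of $\eta$, because a variable with range of length at most $\eta$ is either always positive or at most $\eta$.

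**Remark.** Part (ii) applies equally to the bounded estimators of the effects on the treated and on the controls in [1, Appendix F].

It also covers boundedness with high probability. Suppose $\hat\tau_n\le\eta$ on an event $G$ determined by $\mathbf z$, with $\mathbb P(G)\ge1-\gamma>0$ and $\mathbb E[\hat\tau_n\mid G]\ge0$. Apply (ii) under $\mathbb P(\cdot\mid G)$, computing $g$ and the right side of (4) under that law. Adding $\gamma$ then bounds the unconditional probability.

## 4 COUNTEREXAMPLES

Theorem 3(ii) makes three things explicit: the mean is non-negative, $g$ is the bias of the estimator actually used, and the random right side of (2) is averaged over $A$. The original argument needs the first two to apply Hoeffding's inequality and the third to apply the chain rule. No other argument can avoid them, as the next result shows. Its proof is in Appendix B.

**Proposition 4.** *Each of the following occurs for some trimmed estimator with $\tau>0$, $\hat\tau>0$ and $|\hat\tau_n|\le\eta$.*

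*(a) The mean $\hat\tau+g$ is negative, and the left side of (2) exceeds $\sup_xB(x)$.*

*(b) The mean is positive, but the left side of (2) exceeds $\sup_xB(x)$ if $g$ is replaced by the bias of the untrimmed estimator.*

*(c) The mean is positive and $g$ is the true bias, but with positive probability (2) fails at the realised value of $\hat\tau_n$.*

## 5 CONCLUSION

The printed theorem of [1] holds because a bounded untrimmed estimator does not depend on the noise. The bound for trimmed estimators follows by taking the expectation of $\hat\tau_n\le\eta\mathbf 1_{A^c}$. The resulting factor $1-u$ is the best bound on $\mathbb P(A)$ in terms of the mean and $\eta$ alone, so improving it requires further information about the estimator, such as its variance.

## Appendix A: Closed Form of the Bias

This calculation is from [1, Appendix A]. Substituting $\mathbb E\exp(\pm\mathbf z^\top\mathbf x)=\exp(\sigma^2\|\mathbf x\|_2^2/2)$ into (1) shows that the untrimmed bias is

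$$\frac1n\sum_{i=1}^n s_iy_i\,e^{-s_i\hat{\mathbf w}^\top\mathbf x_i}\left(e^{\sigma^2\|\mathbf x_i\|_2^2/2}-1\right). \tag{5}$$

Lemma 3 of [1] prints an extra factor $(-1)^{t_i}$ in the last exponent, which is absent from its derivation. Theorem 3(i) and Proposition 4(b) hold with either formula.

## Appendix B: Proof of Proposition 4

Take $d=1$ and $\xi=1/10$, and fix $\epsilon$, $\delta$ and $C_y=8$. Fix any $\eta\ge17/2$, for instance $\eta=2C_y/\xi$.

Let $\mathcal D_m$ consist of two units with $x=1$ and opposite treatments. The penalised loss is even and strictly convex, so $\hat w=0$. A control unit with covariate $x$ then has weight $W(xz)$, where

$$W(z)=\min\{10,\,1+\exp z\},$$

and any unit with $x=0$ has weight $2$.

In both examples $\mathcal D_n$ consists of $k$ copies of a list of triples $(x,t,y)$ with distinct covariates. Such data can arise from a randomised experiment whose potential outcomes satisfy $Y_1=Y_0+1$, with $Y_0$ a function of $x$. We may therefore take $\tau=1$.

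Let $\lambda\to0$ and $k\to\infty$, so that $\sigma\to\infty$ and $\sigma_n\to0$. Write $p$ for the left side of (2).

**Part (a).** Use the triples $(0,1,15/2)$, $(1,0,3)$ and $(-1,0,3)$. Then

$$\hat\tau_n=5-W(z)-W(-z)\in[-7,1],\qquad\hat\tau=1.$$

In probability, $\hat\tau_n\to-6$ and $e\to0$. Hence $p\to1$ and, by boundedness, $\hat\tau+g\to-6$. But $\sup_xB(x)\to\exp(-72/\eta^2)<1$.

**Parts (b) and (c).** Use the triples $(0,1,-3/2)$ and $(1,0,-2)$. Then

$$\hat\tau_n=W(z)-\tfrac32\in\left(-\tfrac12,\tfrac{17}2\right],\qquad\hat\tau=\tfrac12.$$

The law of $\hat\tau_n$ converges to the uniform law on $\{-1/2,\,17/2\}$. Hence $p\to1/2$ and $\mathbb E[\hat\tau_n]\to4$.

For (b), formula (5) equals $\exp(\sigma^2/2)-1$, which tends to infinity. Using it for $g$ gives $\sup_xB(x)\to0$.

For (c), the true bias gives $B(0)\to\frac12\exp(-32/\eta^2)<\frac12$. Fix $\lambda$ and $k$ such that $B(0)<p$ and the mean is positive. By continuity, $B<p$ on an interval $(-r,0)$ with $0<r<1/2$. Since $\hat\tau_n=\exp(z)-1/2$ for $z\le\log9$, the estimator lies in this interval with positive probability. ∎
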